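# Diverse Why-Provenance with Few Copies of the ILP Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** An answer to a Datalog query may have too many explanations to inspect, so it is natural to ask for $k$ of them with the largest sum of pairwise distances. Calautti, Milani and Pieris solve this problem exactly by an integer linear program (ILP) with $k$ copies of an encoding of the explanations, and within a factor of $2$ using one copy at a time. We determine what $j$ copies can achieve. We consider polynomial-time algorithms whose solver calls choose at most $j$ explanations, maximizing a sum over database facts under membership and distinctness constraints. For all fixed $j<k$, unless P = NP, the best approximation ratio is exactly $k/(k-\lambda)$. Here $\lambda$ is the least fraction of pairs that are separated when $k$ objects are split into groups of size at most $j$. For fixed $j$, our algorithm is polynomial in $k$ as well. The lower bound holds for a fixed two-rule query, even with full access to the database. It rests on a multi-prover system in which any $j$ provers can be optimized jointly in polynomial time, while making $j+1$ provers agree is NP-hard.

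## 1 Introduction

Datalog is the standard rule-based language for recursive queries [1], and why-provenance is a standard way to explain query answers [5]. An explanation is the set of database facts at the leaves of a proof tree. Explanations can be enumerated with SAT solvers [6], but there may be exponentially many. Calautti, Milani and Pieris [7] therefore introduced the following problem, where $d$ is the size of the symmetric difference.

> **PROBLEM:** DiverseWhyProvenance
>
> **INPUT:** A Datalog query $Q$, a database $D$, a tuple $\bar t$, and an integer $k$
>
> **OUTPUT:** Distinct explanations $D_1,\dots,D_k$ of $\bar t$ that maximize $\sum_{a<b}d(D_a,D_b)$, or **fail** if fewer than $k$ exist

They prove that the problem is NP-hard in data complexity and give two algorithms. Both use an *ILP encoding*, a system of constraints whose solutions describe the explanations. The exact algorithm hands the solver $k$ copies of the encoding at once. In their experiments it performs well up to three copies and then scales poorly. The greedy algorithm uses one copy per call and is a $2$-approximation. This leaves open what a solver that copes with three copies can offer a user who wants five explanations, or fifty.

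***Question 1.** How well can $k$ explanations be diversified if each solver call contains at most $j$ copies of the encoding?*

Work on diverse solutions gives partial answers. For $j=1$, Hanaka et al. [13] implement the local search of Cevallos, Eisenbrand and Zenklusen [9], which has ratio $\min\{2,\frac{k+1}{k-1}\}$; see also [12]. If repeated solutions are allowed, they get arbitrarily close to $\frac{k}{k-1}$ [13, Section 5]. For larger $j$, Birnbaum and Goldman [3] show that greedily adding $j$ points at a time has ratio $\frac{2k-2}{k+j-2}$ in any metric, when $j$ divides $k$.

Write $k=qj+r$ with $0\le r<j$, and for $k\ge2$ put

$$p_j(k)=q\binom j2+\binom r2,\qquad \lambda_j(k)=1-\frac{p_j(k)}{\binom k2},\qquad \beta_j(k)=\frac{k}{k-\lambda_j(k)}.$$

For every fixed $j$, we compute $k$ distinct explanations with ratio $\beta_j(k)$. The running time and the number of calls are polynomial in $|D|$ and $k$. Some values follow.

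| | $k=2$ | $k=3$ | $k=4$ | $k=5$ | $k=10$ |
|---|---|---|---|---|---|
| Greedy [7] | 2 | 2 | 2 | 2 | 2 |
| Best of greedy and local search [9, 13] | 2 | 2 | 5/3 | 3/2 | 11/9 |
| $\beta_1(k)$ | 2 | 3/2 | 4/3 | 5/4 | 10/9 |
| $\beta_2(k)$ | 1 | 9/7 | 6/5 | 25/21 | 45/41 |
| $\beta_3(k)$ | 1 | 1 | 8/7 | 25/22 | 25/23 |

An algorithm can also read the database, so a lower bound that hides the explanations in a black box would not show these ratios to be optimal.

***Question 2.** Can an algorithm that inspects the query and the database beat $\beta_j(k)$?*

Our main result is that it cannot, unless P = NP, for the calls specified in Section 3. These include all the calls made in [7]. The query is path accessibility, the running example of [7]. For each $j$ we construct a class of databases on which *every* $j$-copy call can be answered in polynomial time, and yet beating $\beta_j(k)$ is NP-hard for every fixed $k>j$. In particular, the factor $2$ is optimal for one copy when $k=2$, and only then.

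The reduction follows the plan of Feige's work on set cover [10], which combines a multi-prover system with partition systems. His proof system is designed so that even two provers cannot agree. We need one in which any $j$ provers are easy to coordinate. We obtain it by passing each consistency test along a chain of $j+1$ provers, so that removing any one of them breaks the instance into pieces of constant size. A random-walk argument then reduces its soundness to Raz's two-prover parallel repetition theorem [16].

The conclusion of [7] asks about other diversity measures.

***Question 3.** Do the same instances give exact thresholds for other measures?*

We show that they do for coverage, that is, the number of facts that occur in at least one chosen explanation.

**Roadmap.** Section 2 fixes notation and Section 3 defines the solver calls. The algorithm is in Section 4 and the matching lower bound in Section 5. Section 6 treats coverage and Section 7 concludes. The proofs are in the appendix.

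## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$.

**Datalog and Why-Provenance.** A Datalog query $Q=(\Sigma,R)$ consists of a finite set of rules and an answer predicate. A *proof tree* over a database $D$ is a finite rooted tree labeled by facts. Its leaves carry facts of $D$, and each inner node together with its children forms an instance of a rule. It is *unambiguous* if equally labeled nodes have isomorphic subtrees [6]. Its *support* is the set of its leaf labels.

The family $\mathsf{why}_{\mathsf{ALL}}(\bar t,D,Q)$ consists of the supports of all proof trees with root $R(\bar t)$, and $\mathsf{why}_{\mathsf{UN}}(\bar t,D,Q)$ of the supports of the unambiguous ones. All our results hold for both. We write $\mathcal E$ for the family in question and call its members *explanations*.

**Diversity.** For $S\subseteq\mathcal E$, let $\delta(S)$ be the sum of the distances over the unordered pairs of $S$. A *$\beta$-approximation* returns a $k$-subset of $\mathcal E$ whose diversity is at least $1/\beta$ times the optimum, and fails only if $|\mathcal E|<k$. Throughout, $k\ge2$ is given in unary.

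**Scatter.** Let $n=|D|$, and identify explanations with vectors in $\{0,1\}^n$. Then $d(u,v)=\|u-v\|^2$. A *weight* $y$ assigns numbers $y_v\ge0$ to such vectors. Its mass, centroid and *scatter* are

$$|y|=\sum_v y_v,\qquad c(y)=\frac1{|y|}\sum_v y_vv,\qquad W(y)=\sum_v y_v\|v-c(y)\|^2,$$

with $W(0)=0$. Sets are treated as $0/1$ weights. Expanding squares gives, for every point $z$ and set $S$,

$$\sum_v y_v\|v-z\|^2=W(y)+|y|\,\|z-c(y)\|^2,\qquad \delta(S)=|S|\,W(S).\tag{1}$$

In particular, $S'\subseteq S$ implies $W(S')\le W(S)$.

## 3 Diverse Why-Provenance with Few Copies

An unrestricted ILP solver is an NP oracle and solves our problem outright. We must therefore say what may be added to the copies of the encoding.

**Definition 3.1 ($j$-Copy Call).** A *$j$-copy call* consists of an integer $h\in[j]$, a table $f_\alpha:\{0,1\}^h\to\mathbb Q$ for each fact $\alpha\in D$, and a list of constraints of the forms

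$$\alpha\in D_a,\qquad \alpha\notin D_a,\qquad D_a\ne D_b,\qquad D_a\neq E,$$

where $a,b\in[h]$ and $E\subseteq D$ is given explicitly. The call returns a tuple $(D_1,\dots,D_h)\in\mathcal E^h$ that satisfies the constraints and maximizes

$$\sum_{\alpha\in D}f_\alpha\big(\mathbf 1[\alpha\in D_1],\dots,\mathbf 1[\alpha\in D_h]\big),$$

or reports that no tuple satisfies them. ∎

Such a call is an ILP with $h$ copies of the encoding and a number of auxiliary variables per fact that depends only on $h$. The exact algorithm of [7] is one $k$-copy call, and the greedy algorithm makes $k$ one-copy calls.

**Definition 3.2 ($j$-Copy Algorithm).** A *$j$-copy algorithm* is a deterministic polynomial-time algorithm that has full access to its input $Q,D,\bar t,k$ and may make $j$-copy calls on that input at unit cost. Its guarantee must hold however ties are broken in the calls. ∎

The number $p_j(k)$ is the largest number of pairs that lie within parts, over all partitions of a $k$-set into parts of size at most $j$. Indeed, if two parts are smaller than $j$, moving an element from the smaller to the larger increases the count. We shall use two consequences:

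$$\lambda_j(k)\ge\frac{k-j}{k-1},\qquad\qquad \lambda_j(m)\le\lambda_j(k)\quad\text{for }2\le m\le k.\tag{2}$$

The first holds because each element shares its part with at most $j-1$ others. For the second, restrict an extremal partition to a random $m$-subset.

## 4 Approximation Algorithm with Few Copies

Fix $j$ and put $\varepsilon=k^{-3}$. We assume $|\mathcal E|\ge k$, which $k$ one-copy calls can check. For an optimal set $O$, our target is

$$\delta(O)/\beta_j(k)=\delta(O)-\lambda_j(k)W(O).$$

The intuition is as follows. Draw independent random subsets of $O$ of sizes $j,\dots,j,r$. A pair within one subset has the average distance of $O$ in expectation, while a pair from two subsets has $1-1/k$ times that. The total is exactly the target. We have to imitate this experiment without knowing $O$ and without repeating an explanation.

We use two procedures. Each takes a set $F\subseteq\mathcal E$ that is guessed to lie in $O$, and we write $m=k-|F|$.

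### 4.1 Building a Pool of Blocks

Suppose $m>j$. Let $p=p_j(m)$ and $p'=\binom m2-p$. For a $j$-set $B$ and a point $z$, define

$$\varphi(B)=\delta(F)+\frac mj\sum_{u\in B,\,v\in F}d(u,v)+p\,\frac{\delta(B)}{\binom j2},\qquad G(B,z)=\varphi(B)+\frac{2p'}{j}\sum_{u\in B}\|u-z\|^2.$$

The last term of $\varphi$ is omitted if $j=1$. As $G(\cdot,z)$ is a sum over facts, one call maximizes it. The procedure $\mathsf{Blocks}(F)$ is a block version of the farthest-point iteration of Bădoiu and Clarkson [2].

1. Set $P_0=\emptyset$, $z_0=0$ and $N=(3k^2n/\varepsilon)^2$.
2. For $\ell=1,\dots,N$, find a $j$-set $B_\ell\subseteq\mathcal E\setminus(F\cup P_{\ell-1})$ that maximizes $G(\cdot,z_{\ell-1})$. Set $P_\ell=P_{\ell-1}\cup B_\ell$ and $z_\ell=c(P_\ell)$. If no such block exists, stop and return only the pool $P=P_{\ell-1}$.
3. Consider the random $k$-set formed by $F$, by $\lfloor m/j\rfloor$ distinct random blocks, and by $m\bmod j$ random members of one further random block. Using conditional expectations, find an outcome $S$ whose diversity is at least the mean. Return $S$ and the pool $P=P_N$.

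**Lemma 4.1.** *$\mathsf{Blocks}(F)$ runs in polynomial time. Let $O$ be a $k$-set with $F\subseteq O\subseteq\mathcal E$. If $P\cap O=\emptyset$, then the procedure returns a set $S$ with $\delta(S)\ge\delta(O)-\lambda_j(k)W(O)-\varepsilon$.*

If the pool meets $O$, we can guess one more member of $O$. Doing so up to $k$ times would take exponential time. The second procedure lets us stop after $3j$ guesses.

### 4.2 Completing a Partial Solution

We use the concave relaxation of Cevallos, Eisenbrand and Zenklusen [8], rounded by Brewer's sampling method [4]. The rounding bound is a comparison with sampling with replacement, of a kind familiar in survey sampling [11]; we include a proof. Let $y^\circ$ be $y$ with its entries equal to $1$ replaced by $0$.

**Lemma 4.2.** *Given a rational weight $y$ of mass $k$ with entries in $[0,1]$, one can compute in polynomial time a $k$-subset $S$ of its support with $\delta(S)\ge kW(y)-W(y^\circ)$.*

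For $|F|<k$, the procedure $\mathsf{Relax}(F)$ works as follows.

1. Start with any pool $P\supseteq F$ of $k$ explanations.
2. Maximize $W(y)$ over $y\in[0,1]^P$ subject to $|y|=k$ and $y_v=1$ for $v\in F$. Let $c=c(y)$.
3. With $m$ one-copy calls, find the $m$ members of $\mathcal E\setminus F$ farthest from $c$. Let $Z$ consist of these and $F$. If $\sum_{v\in Z}\|v-c\|^2>W(y)+\varepsilon/k$, add $Z$ to $P$ and return to step 2.
4. Round $y$ by Lemma 4.2 and return the resulting set $S$.

**Lemma 4.3.** *$\mathsf{Relax}(F)$ runs in polynomial time. Let $O$ be a $k$-set with $F\subseteq O\subseteq\mathcal E$, and put $w_v=\|v-c(O)\|^2$. Then:*

*(a) $\delta(S)\ge\delta(O)-W(O)+\frac12\sum_{v\in F}w_v-\varepsilon$.*

*(b) If $F=\emptyset$, then $\delta(S)\ge\delta(O)-\frac{k^2}{k-1}\min_{v\in O}w_v-\varepsilon$.*

### 4.3 The Algorithm

> **Algorithm $\mathsf{FewCopies}_j$.** Run $\mathsf{Relax}(\emptyset)$ and $\mathsf{Search}(\emptyset)$, and return the most diverse $k$-set produced.
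>
> $\mathsf{Search}(F)$:
> 1. If $k-|F|\le j$, find a most diverse $k$-set containing $F$ with one call.
> 2. Otherwise, if $|F|=3j$, run $\mathsf{Relax}(F)$.
> 3. Otherwise, run $\mathsf{Blocks}(F)$, and then $\mathsf{Search}(F\cup\{u\})$ for each $u$ in its pool.

**Theorem 4.4.** *For every fixed $j\ge1$, $\mathsf{FewCopies}_j$ is a $j$-copy algorithm and a $\beta_j(k)$-approximation for DiverseWhyProvenance.*

## 5 Hardness of Approximation

We first construct the multi-prover system, and then turn its strategies into explanations.

### 5.1 Local Agreement Systems

**Definition 5.1 (Agreement System).** An *agreement system* $\mathcal A$ has nonempty finite sets $\Omega$ of *seeds* and $\Lambda$ of *labels*, and $\kappa\ge2$ *provers* indexed by $\mathbb Z_\kappa$. Each prover has a partition of $\Omega$ into *cells*, and for each cell $C$ a nonempty set of *allowed* maps $C\to\Lambda$. A *strategy* of a prover is a map $\Omega\to\Lambda$ whose restriction to each of its cells is allowed.

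The system is *$(j,K)$-local* if, for every set of at most $j$ provers, $\Omega$ can be partitioned into *regions* of size at most $K$ so that each cell of these provers lies within one region. ∎

Let $\psi$ be a 3CNF formula in which each clause has three distinct variables and each variable occurs in exactly five clauses. An *incidence* is a clause together with one of its variables. In the *$\ell$-fold game* of $\psi$, we draw $\ell$ independent uniform incidences. Alice sees their clauses and gives a satisfying assignment for each. Bob sees their variables and gives a value for each. They win if they are consistent on all $\ell$ incidences. We use the following known result.

**Theorem 5.2** ([10, Sections 2.1 and 2.2], using [16]). *There is a constant $0<\gamma<1$ for which it is NP-hard to distinguish satisfiable formulas of this form from* no-instances*: formulas whose $\ell$-fold game can be won with probability at most $\gamma^\ell$, for every $\ell\ge0$.*

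**The Base System.** Fix $k>j$. There are $k$ provers, and the labels are $0$ and $1$. The seeds are the triples $(I,e,h)$, where $I$ is a set of $j+1$ provers, $e$ is an incidence, and $h\in[j]$. For each $I$, listed in a fixed order as $i_0,\dots,i_j$, we create the following cells.

- For each clause, prover $i_0$ has the cell of the three seeds $(I,e,1)$ with $e$ an incidence of that clause. The allowed maps are the satisfying assignments of the clause.
- For each $e$ and $1\le h<j$, prover $i_h$ has the cell $\{(I,e,h),(I,e,h+1)\}$. The allowed maps are the constant ones.
- For each variable, prover $i_j$ has the cell of the five seeds $(I,e,j)$ with $e$ an incidence of that variable. The allowed maps are the constant ones.

All remaining cells are singletons, on which both labels are allowed.

**The Repeated System.** The seeds and labels of $\mathcal A^t_\psi$ are $t$-tuples of base seeds and base labels. The cells of a prover are the products $C_1\times\dots\times C_t$ of its base cells. The allowed maps on such a cell are the maps

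$$(\omega_1,\dots,\omega_t)\mapsto(a_1(\omega_1),\dots,a_t(\omega_t)),$$

where each factor $a_s$ is allowed on $C_s$.

**Theorem 5.3.** *For all $k>j\ge1$ and $\eta>0$ there is a $t$ such that the following hold for every $\psi$.*

1. *$\mathcal A^t_\psi$ is $(j,(5j)^t)$-local.*
2. *If $\psi$ is satisfiable, then some map is a strategy of all $k$ provers.*
3. *If $\psi$ is a no-instance, then any strategies of $j+1$ different provers all agree on at most an $\eta$ fraction of the seeds.*

### 5.2 From Strategies to Explanations

The path accessibility query $Q_{\mathsf{pa}}$ has answer predicate $\mathsf A$ and the rules

$$\mathsf A(x)\ \text{:--}\ \mathsf S(x),\qquad\qquad \mathsf A(x)\ \text{:--}\ \mathsf A(y),\mathsf A(z),\mathsf T(y,z,x).$$

Let $\mathcal A$ be an agreement system. An *item* is a triple $(\omega,\pi,b)$ with $\omega\in\Omega$, $\pi:\Lambda\to\mathbb Z_\kappa$ and $b\in\mathbb Z_\kappa$. For a prover $i$ and a map $\sigma$ from a set of seeds to $\Lambda$, let

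$$X(i,\sigma)=\{(\omega,\pi,\pi(\sigma(\omega))+i)\mid \omega\in\operatorname{dom}\sigma,\ \pi:\Lambda\to\mathbb Z_\kappa\}.$$

This is a version of Feige's partition systems [10]. If $\sigma$ is a strategy, then $X(i,\sigma)$ has $M=|\Omega|\,\kappa^{|\Lambda|}$ items.

For $L\ge1$, the database $D(\mathcal A,L)$ has two distinguished constants, $\mathit{start}$ and $\mathit{goal}$. It contains $\mathsf S(\mathit{start})$ and two further kinds of facts.

**Chain Facts.** Each item $\iota$ has fresh constants $\iota_1,\dots,\iota_L$ and the facts $\mathsf T(\iota_{\ell-1},\mathit{start},\iota_\ell)$ for $\ell\in[L]$, where $\iota_0=\mathit{start}$.

**Control Facts.** For each prover $i$, list its cells as $C_1,\dots,C_\nu$. Put $u_{i,0}=\mathit{start}$ and $u_{i,\nu}=\mathit{goal}$, and let $u_{i,1},\dots,u_{i,\nu-1}$ be fresh. For each cell $C_\ell$ and each allowed map $\sigma$ on it, list $X(i,\sigma)$ as $\iota^1,\dots,\iota^m$ and add the facts

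$$\mathsf T(a_{h-1},\iota^h_L,a_h)\qquad(h\in[m]),$$

where $a_0=u_{i,\ell-1}$, $a_m=u_{i,\ell}$, and the other $a_h$ are fresh. As $m\ge2$, different triples $(i,\ell,\sigma)$ produce disjoint sets of facts.

For a strategy $\sigma$ of prover $i$, let $E(i,\sigma)$ consist of $\mathsf S(\mathit{start})$, the $M$ control facts for the restrictions of $\sigma$ to the cells of $i$, and the $ML$ chain facts of the items in $X(i,\sigma)$.

**Lemma 5.4.** *Under both kinds of proof trees, the explanations of $\mathit{goal}$ for $Q_{\mathsf{pa}}$ over $D(\mathcal A,L)$ are exactly the sets $E(i,\sigma)$.*

Let $\mathcal C_j$ be the class of databases $D(\mathcal A,L)$, with answer $\mathit{goal}$, such that $\mathcal A$ is $(j,K)$-local for some $K$ with $|\Lambda|^{jK}\le L$. Each constant is named after the object that created it, so $\mathcal A$ can be read off the database.

**Theorem 5.5.** *For every fixed $j\ge1$, the following hold for $Q_{\mathsf{pa}}$ on $\mathcal C_j$.*

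1. *Every $j$-copy call can be answered in polynomial time.*
2. *For every fixed $k>j$ and $1\le\beta<\beta_j(k)$, computing a $\beta$-approximation with $k$ explanations is NP-hard.*

By the first item, a $j$-copy algorithm becomes an ordinary polynomial-time algorithm on $\mathcal C_j$. Theorems 4.4 and 5.5 thus give the threshold, and also a form of it that mentions no solver.

**Corollary 5.6.** *Assume P ≠ NP and fix $k>j\ge1$. The best ratio of a $j$-copy algorithm for $k$ explanations is exactly $\beta_j(k)$, even for the fixed query $Q_{\mathsf{pa}}$.*

**Corollary 5.7.** *Assume P ≠ NP and fix $j\ge1$. For $Q_{\mathsf{pa}}$ on $\mathcal C_j$, the problem is solvable exactly in polynomial time when $k\le j$. For every fixed $k>j$, its best polynomial-time ratio is exactly $\beta_j(k)$.*

## 6 Coverage as a Diversity Measure

Now replace $\delta(S)$ by the coverage $|\bigcup S|$. For $k=qj+r>j$ with $0\le r<j$, let

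$$\chi_j(k)=(1-j/k)^q\,(1-r/k).$$

Greedy selection in blocks is classical [15]. The instances of Section 5 show that no other use of $j$ copies improves on it.

**Theorem 6.1.** *Fix $k>j\ge1$. For coverage, some $j$-copy algorithm has ratio $1/(1-\chi_j(k))$. Unless P = NP, none has a smaller ratio, even for $Q_{\mathsf{pa}}$ on $\mathcal C_j$.*

## 7 Conclusion

For the calls of Definition 3.1, and assuming P ≠ NP, we have determined the whole trade-off between the two algorithms of [7]. One copy loses a $1/k$ fraction of the optimal diversity in the worst case. By (2), halving that loss takes more than $k/2$ copies, and removing it takes all $k$.

Our algorithm establishes the threshold, but it takes $(kn)^{O(j)}$ time and we have not implemented it. It would be useful to reach the same ratio with a number of calls close to $k$. Another question is whether the lower bound holds for transitive closure.

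## References

[1] S. Abiteboul, R. Hull, V. Vianu. *Foundations of Databases*. Addison-Wesley, 1995.

[2] M. Bădoiu, K. L. Clarkson. Smaller core-sets for balls. SODA 2003.

[3] B. Birnbaum, K. J. Goldman. An improved analysis for a greedy remote-clique algorithm using factor-revealing LPs. *Algorithmica* 55, 2009.

[4] K. R. W. Brewer. A simple procedure for sampling πpswor. *Australian Journal of Statistics* 17, 1975.

[5] P. Buneman, S. Khanna, W.-C. Tan. Why and where: A characterization of data provenance. ICDT 2001.

[6] M. Calautti, E. Livshits, A. Pieris, M. Schneider. Computing the why-provenance for Datalog queries via SAT solvers. AAAI 2024.

[7] M. Calautti, M. Milani, A. Pieris. Diverse why-provenance for Datalog queries. arXiv:2610.24707, 2026.

[8] A. Cevallos, F. Eisenbrand, R. Zenklusen. Max-sum diversity via convex programming. SoCG 2016; arXiv:1511.07077.

[9] A. Cevallos, F. Eisenbrand, R. Zenklusen. An improved analysis of local search for max-sum diversification. *Mathematics of Operations Research* 44, 2019.

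[10] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM* 45, 1998.

[11] S. Gabler. A comparison of Sampford's sampling procedure versus unequal probability sampling with replacement. *Biometrika* 68, 1981.

[12] W. Gálvez, M. Goswami, A. Merino, G. Park, M.-T. Tsai, V. Verdugo. A framework for the design of efficient diversification algorithms for packing and covering problems. arXiv:2501.12261.

[13] T. Hanaka, M. Kiyomi, Y. Kobayashi, Y. Kobayashi, S. Kumabe, K. Kurita, Y. Otachi. Frameworks to design approximation algorithms for finding diverse solutions in combinatorial problems. arXiv:2201.08940; preliminary version in AAAI 2023.

[14] M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics* 20, 1980.

[15] G. L. Nemhauser, L. A. Wolsey, M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14, 1978.

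[16] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing* 27, 1998.

## A Proofs of Section 4

### A.1 Proof of Lemma 4.1

The number $N$ is polynomial. Each choice in step 3 has at most $2^jN$ options, and the conditional expectations are sums of explicit averages of distances. Hence the procedure runs in polynomial time.

Assume $P\cap O=\emptyset$ and let $O'=O\setminus F$. Every $j$-subset of $O'$ is feasible in every round, so the procedure does not stop early. The average distance in $O'$ is $2W(O')/(m-1)$. For a uniform $j$-subset $B$ of $O'$ and any $z$, we therefore have

$$\mathbb E\,\varphi(B)=\delta(O)-\frac{2p'\,W(O')}{m-1},\qquad \mathbb E\,\frac1j\sum_{u\in B}\|u-z\|^2\ge\frac{W(O')}m,$$

the inequality by (1). As $B_\ell$ is a maximizer, (2) gives

$$G(B_\ell,z_{\ell-1})\ge\delta(O)-\lambda_j(m)W(O')\ge\delta(O)-\lambda_j(k)W(O).\tag{3}$$

Next, $z_\ell-z_{\ell-1}=(c(B_\ell)-z_{\ell-1})/\ell$ has squared norm at most $n/\ell^2$. Applying (1) to $P_\ell$ and $z_{\ell-1}$ yields

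$$\sum_{u\in B_\ell}\|u-z_{\ell-1}\|^2\le W(P_\ell)-W(P_{\ell-1})+jn/\ell.$$

Let $\bar\varphi$ be the average of the values $\varphi(B_\ell)$, and let $H_N=\sum_{\ell\le N}1/\ell\le2\sqrt N$. Averaging (3) over $\ell$, we get

$$\delta(O)-\lambda_j(k)W(O)\le\bar\varphi+p'\,\frac{2W(P)}{jN}+\frac{2p'nH_N}N.$$

The quantity $2W(P)/(jN)$ is the expected distance between two independent uniform members of $P$. They lie in the same block with probability $1/N$. So this quantity is at most $d^\times+n/N$, where $d^\times$ is the average distance between members of different blocks. Since $3p'nH_N/N\le3k^2n/\sqrt N=\varepsilon$,

$$\delta(O)-\lambda_j(k)W(O)\le\bar\varphi+p'd^\times+\varepsilon.$$

In the random set of step 3, the $m$ new members form $p$ pairs within blocks and $p'$ pairs across blocks. Its expected diversity is thus exactly $\bar\varphi+p'd^\times$. ∎

### A.2 Proof of Lemma 4.2

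Let $\Phi(y)=kW(y)-W(y^\circ)$ and $x=y^\circ$. The mass $\mu$ of $x$ is an integer. If $\mu=0$, then $y$ is a set with diversity $\Phi(y)$. Otherwise we reduce $\mu$ by one without decreasing $\Phi$.

For $u$ in the support of $x$, obtain $y^u$ from $y$ by raising $y_u$ to $1$ and multiplying all other fractional entries by $(\mu-1)/(\mu-x_u)<1$. Then $y^u$ has mass $k$, and $x^u=(y^u)^\circ$ has mass $\mu-1$.

Choose $u$ with probability proportional to $x_u(\mu-x_u)/(1-x_u)$. For $v$ in the support of $x$, the expectation $\mathbb E\,y^u_v$ is then proportional to

$$\frac{x_v(\mu-x_v)}{1-x_v}+x_v(\mu-1)\sum_{u\ne v}\frac{x_u}{1-x_u}=x_v\Big(\mu+(\mu-1)\sum_u\frac{x_u}{1-x_u}\Big).$$

The bracket does not depend on $v$, and mass is preserved. Hence $\mathbb E\,y^u=y$.

Scatter is invariant under translation, so assume $c(x)=0$. Then

$$\sum_vy^u_vv=\sum_vy_vv+a_uu,\qquad\text{where } a_u=\frac{\mu(1-x_u)}{\mu-x_u}\in[0,1],$$

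and $\mathbb E[a_uu]=0$. From $kW(y)=k\sum_vy_v\|v\|^2-\|\sum_vy_vv\|^2$ we obtain

$$\mathbb E\,kW(y^u)=kW(y)-\mathbb E\,a_u^2\|u\|^2\ge kW(y)-\mathbb E\|u\|^2.$$

On the other hand, by (1),

$$\mathbb E\,W(x^u)\le\mathbb E\sum_vx^u_v\|v\|^2=W(x)-\mathbb E\|u\|^2.$$

Thus $\mathbb E\,\Phi(y^u)\ge\Phi(y)$. We take the best $u$ and repeat. The fractional part is always a restriction of the original one, rescaled to an integer mass, so all numbers have polynomial length. ∎

### A.3 Proof of Lemma 4.3

**Running Time.** On weights of mass $k$, the function $W(y)=\sum_vy_v\|v\|^2-\frac1k\|\sum_vy_vv\|^2$ is a concave quadratic. Such a function can be maximized exactly over an explicit rational polytope in polynomial time [14], which implements step 2.

If step 3 enlarges the pool, then $y'=(1-\theta)y+\theta\mathbf 1_Z$ becomes feasible for all $\theta\in[0,1]$. By (1),

$$W(y')\ge W(y)+\theta\varepsilon/k-kn\theta^2.$$

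Taking $\theta=\varepsilon/(2k^2n)$ shows that the optimum grows by at least $\varepsilon^2/(4k^3n)$. As $0\le W\le kn$, there are polynomially many rounds.

**Correctness.** Consider the final $y$ and $c$. Every $k$-set $Z'$ with $F\subseteq Z'\subseteq\mathcal E$ satisfies

$$\sum_{v\in Z'}\|v-c\|^2\le W(y)+\varepsilon/k.\tag{4}$$

Let $\rho=\min\{\|u-c\|^2: u\notin F,\ y_u>0\}$. Moving mass from $u$ to $v$ changes $W$ at rate $\|v-c\|^2-\|u-c\|^2$. By optimality, every $v$ with $0<y_v<1$ therefore has $\|v-c\|^2\le\rho$. So $W(y^\circ)\le m\rho$ by (1), and Lemma 4.2 gives $\delta(S)\ge kW(y)-m\rho$.

Fix $u\in O\setminus F$. At least $m$ points outside $F$ have positive weight, so one of them, say $u'$, is not in $O\setminus\{u\}$. It satisfies $\|u'-c\|^2\ge\rho$. Add $|F|$ times inequality (4) for $O$ to $m$ times inequality (4) for $(O\setminus\{u\})\cup\{u'\}$. This gives

$$\delta(S)+\varepsilon\ \ge\ kW(y)-m\rho+\varepsilon\ \ge\ k\sum_{v\in O}\|v-c\|^2-m\|u-c\|^2.\tag{5}$$

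For (a), average (5) over $u\in O\setminus F$. The right side becomes

$$(k-1)\sum_{v\in O}\|v-c\|^2+\sum_{v\in F}\|v-c\|^2.$$

Put $\Delta=\|c-c(O)\|^2$. The first sum equals $W(O)+k\Delta$, and each term of the second is at least $w_v/2-\Delta$. Since $|F|\le k(k-1)$ and $(k-1)W(O)=\delta(O)-W(O)$, claim (a) follows.

For (b) we have $m=k$, so by (1) the right side of (5) is at least $kW(O\setminus\{u\})$. Applying (1) to $O\setminus\{u\}$ and $z=c(O)$ gives $W(O\setminus\{u\})=W(O)-\frac k{k-1}w_u$. Choose $u$ with the smallest $w_u$. ∎

### A.4 Proof of Theorem 4.4

The search tree has depth at most $3j$ and polynomial degree, so the running time is polynomial for fixed $j$. Let $O$ be optimal. We claim that some set $S$ produced by the algorithm satisfies

$$\delta(S)\ge\delta(O)-\lambda_j(k)W(O)-\varepsilon.\tag{6}$$

Take a deepest invocation $\mathsf{Search}(F)$ with $F\subseteq O$. If it executes line 1, it finds an optimal set. If it executes line 3, its pool misses $O$ by the choice of $F$, and Lemma 4.1 gives (6).

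Otherwise $|F|=3j$ and $k>4j$. If some $v\in O$ has $w_v\le(k-j)W(O)/k^2$, then Lemma 4.3(b) and (2) give (6) for $\mathsf{Relax}(\emptyset)$. If there is no such $v$, then

$$\frac12\sum_{v\in F}w_v\ge\frac{3j(k-j)}{2k^2}\,W(O)\ge\frac jk\,W(O).$$

As $1-j/k\le\lambda_j(k)$ by (2), Lemma 4.3(a) gives (6) for $\mathsf{Relax}(F)$. This proves the claim.

Finally, $\delta(S)$ and $\delta(O)-\lambda_j(k)W(O)$ are both integer multiples of $1/\big(k\binom k2\big)$, which exceeds $\varepsilon$. Hence (6) holds without $\varepsilon$. ∎

## B Proofs of Section 5

### B.1 Proof of Theorem 5.3

**Locality.** Consider at most $j$ provers of the base system. For each $I$, some $i_g\in I$ is not among them. Split the seeds with first component $I$ as follows. Each clause gets the seeds $(I,e,h)$ of its incidences with $h\le g$. Each variable gets those of its incidences with $h>g$. Only cells of $i_g$ can cross these regions, and each region has at most $5j$ seeds. For $\mathcal A^t_\psi$, take products of regions.

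**Completeness.** Given a satisfying assignment, label each base seed $(I,e,h)$ by the value of the variable of $e$. This is a strategy of every prover. Apply it coordinatewise.

**Soundness.** Let $\psi$ be a no-instance. Fix $I=\{i_0,\dots,i_j\}$ and strategies $\sigma_0,\dots,\sigma_j$ of these provers. Let $Y$ be the set of seeds on which they all agree, and suppose it has density $a>0$.

Define a random walk $\omega^1,\dots,\omega^j$. The seed $\omega^1$ is uniform, and $\omega^{h+1}$ is uniform in the cell of $i_h$ that contains $\omega^h$. We bound from both sides the probability that the whole walk lies in $Y$.

For the lower bound, prune $Y$. Whenever the current set has positive density less than $a/(2j)$ in a cell of one of $i_1,\dots,i_{j-1}$, delete its seeds in that cell. No cell is used twice, so each prover causes a loss of density at most $a/(2j)$. The remaining set has density at least $a/2$. It also has density at least $a/(2j)$ in every such cell that it meets. Therefore

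$$\Pr[\omega^1,\dots,\omega^j\in Y]\ge\frac a2\Big(\frac a{2j}\Big)^{j-1}\ge\Big(\frac a{2j}\Big)^j.$$

For the upper bound, note that the $t$ coordinates of the walk are independent walks in the base system. Call coordinate $s$ *straight* if its walk is $(I,e_s,1),(I,e_s,2),\dots,(I,e_s,j)$ for some incidence $e_s$. This has probability

$$\tau=\Big(\tbinom k{j+1}\,j\,2^{j-1}\Big)^{-1}.$$

Condition on the set $U$ of straight coordinates and on the walks in all other coordinates. The incidences $e_s$ for $s\in U$ are then independent and uniform.

Their clauses alone determine the cell of $i_0$ that contains $\omega^1$. On that cell $\sigma_0$ is a product map, and for $s\in U$ its $s$-th factor is a satisfying assignment of the clause of $e_s$. This defines a strategy for Alice in the $|U|$-fold game. Likewise, their variables alone determine the cell of $i_j$ that contains $\omega^j$, and the factors of $\sigma_j$ define a strategy for Bob.

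Suppose the walk lies in $Y$, and let $s\in U$. We have $\sigma_{h-1}(\omega^h)=\sigma_h(\omega^h)$ for every $h\in[j]$. For $1\le h<j$, the labels $\sigma_h(\omega^h)$ and $\sigma_h(\omega^{h+1})$ have the same $s$-th bit, because the $s$-th factor of $\sigma_h$ on their common cell is constant. So $\sigma_0(\omega^1)$ and $\sigma_j(\omega^j)$ have the same $s$-th bit for all $s\in U$, which means that Alice and Bob win. As $\psi$ is a no-instance,

$$\Big(\frac a{2j}\Big)^j\le\mathbb E\,\gamma^{|U|}=(1-\tau+\tau\gamma)^t.$$

A large enough $t$, depending only on $j$, $k$ and $\eta$, forces $a\le\eta$. ∎

### B.2 Proof of Lemma 5.4

The fact $\mathsf A(\mathit{start})$ has a unique proof tree, since $\mathit{start}$ is never the third argument of a $\mathsf T$-fact. By induction, each $\mathsf A(\iota_\ell)$ has a unique proof tree too. The support for $\mathsf A(\iota_L)$ is $\mathsf S(\mathit{start})$ together with the chain of $\iota$.

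View each control fact $\mathsf T(a,z,b)$ as an arc from $a$ to $b$. The resulting graph is acyclic. A proof tree of $\mathsf A(\mathit{goal})$ consists of a path from $\mathit{start}$ to $\mathit{goal}$ in this graph, with the unique trees above attached, and every such path gives a proof tree. No vertex repeats on a path, so all these trees are unambiguous.

A path amounts to a prover $i$ and one allowed map for each of its cells, that is, to a strategy $\sigma$ of $i$. The support of its tree is $E(i,\sigma)$. ∎

### B.3 Proof of Theorem 5.5

**Answering the Calls.** Consider a call for $h\le j$ explanations. By Lemma 5.4, we may try all $\kappa^h\le n^j$ choices of their provers, with repetitions allowed.

For one choice, take as regions the connected components of the hypergraph formed by the cells of these provers. Each region has at most $K$ seeds. Choosing the $h$ strategies means choosing, independently for each region, one of at most $|\Lambda|^{jK}\le L\le n$ *options* for their restrictions to it.

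Assign each chain fact to the region of its seed, and each control fact of a chosen prover to the region of its cell. For the remaining facts, membership in $D_1,\dots,D_h$ is already fixed; assign them to the first region. The option in a region now determines $D_1,\dots,D_h$ on the facts assigned to it. So the objective is a sum over regions, and membership constraints only rule out options.

We handle the disequalities by dynamic programming over the regions. The state is the set of disequalities not yet witnessed by a processed fact. For each reachable state we keep a best partial solution. A state and an option determine the next state, and we require the final state to be empty.

It remains to count the states at a given stage. The unwitnessed constraints $D_a\ne E$ for a fixed $a$ are those whose set $E$ agrees with $D_a$ on the processed facts. Either there are none, or they form one class of the listed sets under agreement on those facts. With $b$ constraints, there are thus at most $(b+1)^j2^{j^2}$ states per stage, which is polynomial.

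**The Reduction.** Fix $k>j$ and $\beta<\beta_j(k)$. Choose $\eta>0$ with $2^{k+1}\eta<1/\beta-1/\beta_j(k)$, and take $t$ from Theorem 5.3. Let $L$ be an integer constant that is at least $1/\eta$ and at least $2^{tj(5j)^t}$. Then $D(\mathcal A^t_\psi,L)$ belongs to $\mathcal C_j$ and can be built from $\psi$ in polynomial time. Put $V=2ML\binom k2$.

**Satisfiable Formulas.** Let $\sigma$ be a strategy of all provers. The $k$ sets $X(i,\sigma)$ are pairwise disjoint. Hence the explanations $E(i,\sigma)$ are distinct and have diversity at least $V$.

**No-Instances.** Take any $k$ explanations. For two of them, $E(i,\sigma)$ and $E(i',\sigma')$, define their *score* at a seed $\omega$ as

$$\begin{cases}0&\text{if }\sigma(\omega)\ne\sigma'(\omega),\\ 1&\text{if }\sigma(\omega)=\sigma'(\omega)\text{ and }i\ne i',\\ 1-k&\text{if }\sigma(\omega)=\sigma'(\omega)\text{ and }i=i'.\end{cases}$$

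In these three cases, the fraction of maps $\pi$ with $\pi(\sigma(\omega))+i=\pi(\sigma'(\omega))+i'$ is $1/k$, $0$ and $1$, respectively. Control facts contribute at most $2M$ to the distance. Hence

$$\frac{d(E(i,\sigma),E(i',\sigma'))}{2ML}\le1-\frac1k+\frac{\mathbb E_\omega[\text{score}]}k+\frac1L.\tag{7}$$

Call a seed *bad* if some $j+1$ of our explanations come from different provers and give it the same label. Call it *good* otherwise. By Theorem 5.3, at most a $2^k\eta$ fraction of the seeds are bad.

At a good seed, group the explanations by their label. A group that involves $g$ different provers has $g\le j$, and its total score is at most $\binom g2$. To see this, start with one member per prover and add the others one by one. Each addition creates at most $k-2$ pairs of score $1$ and at least one of score $1-k$.

The numbers $g$ sum to at most $k$, so the total score at a good seed is at most $p_j(k)$. At a bad seed it is at most $\binom k2$. Averaging (7) over the pairs, the diversity divided by $V$ is at most

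$$1-\frac1k+\frac{p_j(k)}{k\binom k2}+2^k\eta+\frac1L\ \le\ \frac1{\beta_j(k)}+2^{k+1}\eta\ <\ \frac1\beta.$$

A $\beta$-approximation thus returns diversity at least $V/\beta$ on satisfiable formulas and less than $V/\beta$ on no-instances. Theorem 5.2 completes the proof. ∎

## C Proofs of Section 6

### C.1 Proof of Theorem 6.1

**The Algorithm.** Go through the block sizes $j,\dots,j,r$, with $j$ taken $q$ times and $r$ skipped if it is zero. For size $s$, use one call to find $s$ explanations that cover the most facts not yet covered.

A random $s$-subset of an optimal solution covers each fact of that solution with probability at least $s/k$. So after this step, the gap to the optimal coverage is at most $1-s/k$ times its previous value. The final coverage is at least $1-\chi_j(k)$ times the optimum. Any repeated explanations can be replaced by unused ones without reducing it.

**The Lower Bound.** Use the databases of Section B.3, with $\eta$ and $1/L$ arbitrarily small. If $\psi$ is satisfiable, the $k$ explanations of a common strategy cover all $kML$ chain facts.

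For a no-instance, take any $k$ explanations and a good seed $\omega$. Let its label groups involve $g_1,g_2,\dots$ different provers. For uniform $\pi$ and fixed $b$, the $a$-th group covers the item $(\omega,\pi,b)$ with probability $g_a/k$. These events are independent, because they depend on the values of $\pi$ at different labels. The uncovered fraction of the items of $\omega$ is therefore $\prod_a(1-g_a/k)$.

Here $g_a\le j$ and $\sum_ag_a\le k$. The product does not increase when we add parts of size one, or move a unit from a part to another that is at least as large and still smaller than $j$. These operations lead to the sizes $j,\dots,j,r$, so the product is at least $\chi_j(k)$.

Counting also the bad seeds, the control facts and $\mathsf S(\mathit{start})$, the coverage is at most

$$kML\,\big(1-\chi_j(k)+2^k\eta+2/L\big).$$

Hence every fixed ratio below $1/(1-\chi_j(k))$ is NP-hard to achieve on $\mathcal C_j$. By Theorem 5.5(1), a $j$-copy algorithm with such a ratio would imply P = NP. ∎
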